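# Exact MCMC without perfect sampling for bounded learning rates in Generalised Bayesian Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posteriors for the learning rate in Generalised Bayesian Inference have an unknown normalising constant $Z_s$ in their denominator. So do cut posteriors and other doubly intractable distributions. Jacob and Thiery proved that no general procedure turns unbounded importance weights into a nonnegative unbiased estimator of $1/Z_s$. We construct a positive unbiased estimator of $C/Z_s$, where $C$ is unknown but does not depend on $s$. This gives a Markov chain with exactly the right stationary distribution, with no perfect sampling, signed weights or adaptation. It suffices that the range of $s$ splits into finitely many cells on which the weights have computable, integrable envelopes. This holds for learning rates in any bounded box on which the posterior is proper.

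For bounded losses that are Lipschitz in $s$, and inner kernels with a spectral gap, the cost of an iteration is polynomial in the loss bound, the inverse gap and the numbers of hyperparameters and calibration points. The chain remains exact if the gap is misjudged. Requiring $C=1$ makes the cost of this black-box guarantee exponential.

Boundedness of the learning rate is necessary. If the likelihood may be unbounded and is available only by evaluation, then an ergodic algorithm that is exact for every model exists if and only if the prior on the learning rate has bounded support.

**Keywords:** Generalised Bayesian inference, learning rate, cut posterior, doubly intractable distribution, pseudo-marginal MCMC.

## 1 Introduction

Generalised Bayesian Inference (Bissiri et al., 2016) updates a prior $\pi$ by means of a loss, giving
$$
\pi_s(d\phi)=\frac{e^{-\ell_s(\phi)}\pi(d\phi)}{Z_s},\qquad Z_s=\int e^{-\ell_s}\,d\pi. \tag{1}
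$$
We absorb the training data into $\ell_s$. The hyperparameter $s\in\Omega_s$ contains a learning rate $\eta$, and possibly further rates or parameters of the loss. The power posterior has $\ell_\eta=\eta\ell$, where $\ell$ is the negative log-likelihood.

Lee, Liu and Nicholls (2025) give $s$ a prior $\rho$ and learn it from calibration data $\mathbf y=(y_1,\dots,y_J)$. Writing $\pi_s(g)=\int g\,d\pi_s$, their pooled and product posteriors are
$$
\rho_{(1,J)}(ds)\propto\rho(ds)\,\pi_s\{p(\mathbf y\mid\cdot)\},\qquad
\rho_{(J,1)}(ds)\propto\rho(ds)\prod_{j=1}^J\pi_s\{p(y_j\mid\cdot)\}. \tag{2}
$$
They identify computation as a main limitation. Their lattice method needs $s$ to have dimension one or two. Their nested MCMC is correct only in the limit of infinitely long inner chains, and for the product posterior they ran it only up to $J=40$.

The difficulty is that $Z_s$ appears in a denominator. The same happens for the cut posterior (Plummer, 2015), for Semi-Modular Inference (SMI; Carmona and Nicholls, 2020) and for likelihoods with intractable normalisation. An unknown integral in a numerator causes no bias, since it can be replaced by any nonnegative unbiased estimator (Beaumont, 2003; Andrieu and Roberts, 2009). For a denominator this route appears closed. No procedure converts copies of an arbitrary nonnegative variable $W$ into a nonnegative unbiased estimator of $1/\mathbb EW$ (Jacob and Thiery, 2015).

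Our main contribution is to show that the route is open. MCMC needs $1/Z_s$ only up to a constant factor, and that factor may depend on the unknown distribution of the weights. We prove three results.

1. If the weights have local envelopes, there is an explicit positive unbiased estimator of $C/Z_s$, and hence an exact sampler (Theorem 1). With finitely many cells it needs no numerical bound on the weights, on $Z_s$ or on any mixing time.
2. For bounded Lipschitz losses and rapidly mixing inner kernels, its cost is polynomial, including in $\dim(s)$ and $J$ (Theorem 2). Black-box perfect sampling has exponential cost even for a constant loss (Proposition 1).
3. If $\eta$ has a prior with unbounded support and the likelihood may be unbounded, no black-box ergodic chain is exact for all models, whatever auxiliary variables it carries (Theorem 3).

Section 2 gives the construction and states these results. Section 3 applies them to multi-modular models, and Section 4 discusses limitations. The longer proofs are in the appendices.

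## 2 Exact MCMC for Inference Hyperparameters

All our targets are probability distributions of the form
$$
\Pi(ds,dv)\propto\rho(ds)\,\Lambda_s(dv)\,Z_s^{-r},\qquad r>0, \tag{3}
$$
where $\rho$ is a probability distribution and $\Lambda_s$ is a finite measure. We assume that we can simulate a pair $(V,\widehat\Lambda_s)$ with $\widehat\Lambda_s>0$ and $\mathbb E\{\widehat\Lambda_s g(V)\}=\Lambda_s(g)$ for bounded $g$. For positive likelihoods, importance sampling supplies such a pair.

The pooled posterior is the $s$-marginal of (3) with $r=1$ and $\Lambda_s(d\phi)=p(\mathbf y\mid\phi)e^{-\ell_s(\phi)}\pi(d\phi)$. For the product posterior, $r=J$ and $\Lambda_s$ is a product of $J$ such measures, one for each $y_j$. If (1) is itself the model for an observation $\phi_0$, as for a Markov random field, then $r=1$ and $\Lambda_s$ is the number $e^{-\ell_s(\phi_0)}$.

Suppose that $R_s^{(r)}>0$ has mean $(C/Z_s)^r$. The *pseudo-marginal chain* has state $(s,v,w)$ with $w>0$. It proposes $s'\sim q(s,\cdot)$, simulates $(v',\widehat\Lambda_{s'})$ and $R^{(r)}_{s'}$ independently, and sets $w'=\widehat\Lambda_{s'}R^{(r)}_{s'}$. It accepts $(s',v',w')$ with probability
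$$
1\wedge\frac{\rho(ds')\,q(s',ds)\,w'}{\rho(ds)\,q(s,ds')\,w}. \tag{4}
$$
Our task is to construct $R_s^{(r)}$. Throughout, functions are measurable, the variables $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$, and $K$ denotes an absolute constant.

### 2.1 Simple example illustrating the construction

Let $\phi$ have a standard exponential prior, and take $\ell(\phi)=-\phi/3$ and $\eta\in[0,1]$. The weight $W_\eta=e^{\eta\phi/3}$ has mean $Z_\eta$, which we pretend not to know.

An estimator that has seen finitely many weights cannot exclude a very rare, very large one. Such a weight would lower $1/Z_\eta$, and a nonnegative estimator cannot make a large downward correction on a rare event. It can make a large upward correction. Consider therefore the identity
$$
\frac{e^{Z_1-1}}{Z_\eta}=h(Z_\eta-1)\,\exp(Z_1-Z_\eta),\qquad h(x)=\frac{e^x}{1+x}.
$$
The variables $W_\eta-1$ and $W_1-W_\eta$ are nonnegative, and both $h$ and $\exp$ are increasing on $[0,\infty)$. An unseen large weight can only increase each factor. Lemma 1 below turns this observation into an estimator, and the constant $e^{Z_1-1}$ has no effect on the target.

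### 2.2 Related literature

Earlier samplers fall into three groups.

The first group is exact but needs more than ordinary MCMC does. Møller et al. (2006) and Murray et al. (2006) require perfect draws from $\pi_s$. Rao et al. (2016) and Gonçalves et al. (2017) require known bounds. Caffo et al. (2002) learn a rejection bound while sampling, which requires bounded weights and has an eventual cost governed by their supremum.

The second group allows signs. Russian roulette (Lyne et al., 2015) and coupled chains (Jacob et al., 2020) estimate expectations consistently or without bias, but do not produce a chain with stationary law $\Pi$.

The third group is approximate or adaptive. It includes nested MCMC (Plummer, 2015), interpolation of $Z_s$ (Carvalho and Ibrahim, 2021) and stochastic approximation (Liang et al., 2016; Liu and Goudie, 2022).

The closest work is Jacob and Thiery (2015). They show that if $f(\mathbb EX)$ has a nonnegative unbiased estimator for every law of $X\ge0$, then $f$ is increasing. They construct estimators when $f$ is a power series with nonnegative coefficients, and suggest that there may be no other cases. Lemma 1 supplies others, among them $h$ and $\sqrt x$.

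We use two standard devices, geometric waiting times and the Poisson estimator (Beskos et al., 2006). Lemma 1 is a form of randomised telescoping (Rhee and Glynn, 2015), applied to the level at which weights are clipped. Our lower bounds use rare perturbations, as do Asmussen et al. (1992) and Jacob and Thiery (2015). Smola (2026) gives a related obstruction to certifying convergence. Theorem 3 needs a further argument, because a Markov chain can remember a rare event. To our knowledge, the use of an unknown constant to remove the monotonicity obstruction is new.

### 2.3 A positive estimator of the reciprocal normalising constant

Let $X_1,X_2,\dots$ be independent copies of $X\ge0$, and put $x(m)=\mathbb E(X\wedge m)$. If $\mathbb EX>0$, the waiting time
$$
N(X,m)=\min\{k\ge1:mU_k\le X_k\}
$$
is geometric with success probability $x(m)/m$. Hence
$$
\mathbb E\frac Nm=\frac1{x(m)},\qquad \mathbb E\Big(\frac Nm\Big)^2\le\frac2{x(m)^2}.
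\tag{5}
$$
We also have
$$
x(m)\ge(m\wedge1)\,x(1). \tag{6}
$$
For an independent $\kappa\sim\mathrm{Poisson}(1)$, the Poisson product $\mathsf e(X)=\prod_{k=1}^{\kappa}(1+X_k)$ is at least one and satisfies
$$
\mathbb E\,\mathsf e(X)=e^{\mathbb EX},\qquad \mathbb E\,\mathsf e(X)^2=e^{2\mathbb EX+\mathbb EX^2}. \tag{7}
$$

**Lemma 1 (Increasing functions of a mean).** *Let $X\ge0$ have finite mean. Let $f:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing, and continuously differentiable on $(0,\infty)$. When $\mathbb EX>0$, suppose that for each $m>0$ we can simulate $F(m)\ge0$ with mean $f'\{x(m)\}$. Let $X_0$ be an independent copy of $X$. Then*
$$
\widehat f(X)=f(0)+X_0\,F(UX_0)
$$
*has mean $f(\mathbb EX)$. The second term is taken to be zero when $X_0=0$.*

*Proof.* The case $\mathbb EX=0$ is immediate. Otherwise $x(m)=\int_0^m\Pr(X>u)\,du$ is positive for $m>0$ and increases to $\mathbb EX$. By Tonelli's theorem and a change of variables,
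$$
\mathbb E\{X_0F(UX_0)\}=\mathbb E\int_0^{X_0}f'\{x(m)\}\,dm=\int_0^\infty f'\{x(m)\}\Pr(X>m)\,dm=f(\mathbb EX)-f(0).\qquad\square
$$

We need two cases. Since $h'(x)=xe^x/(1+x)^2$, equations (5) and (7) show that for $f=h$ we may take the product of four independent factors
$$
F(m)=(X_1\wedge m)\cdot\mathsf e(X\wedge m)\cdot\frac{N(1+X,1+m)}{1+m}\cdot\frac{N'(1+X,1+m)}{1+m}. \tag{8}
$$
For $f(x)=x^r$ with $0<r<1$, we take
$$
F(m)=r\,m^{r-1}\prod_{k=1}^{N(X,m)-1}\Big(1+\frac{1-r}{k}\Big). \tag{9}
$$
By the binomial series, the product in (9) has mean $\{x(m)/m\}^{r-1}$, as required.

**Assumption 1 (Local envelopes).** The space $\Omega_s$ is partitioned into countably many cells. For each cell $i$ we can simulate a random element $\xi$ and an independent level $M>0$, with laws depending only on $i$, such that the following hold.

(i) We can evaluate functions $\underline W(\xi)$, $\overline W(\xi)$ and, for $s$ in the cell, $W_s(\xi)$. They satisfy $0\le\underline W\le W_s\le\overline W$ and $\mathbb EW_s=Z_s$.

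(ii) $\mathbb E\underline W>0$, $\mathbb E\overline W<\infty$ and $\mathbb E(M+M^{-1})<\infty$.

(iii) The sum $b=\sum_i b^{(i)}$ is finite, where
$$
b^{(i)}=\mathbb E\,\frac{(\overline W-M)_+}{\underline z(M)},\qquad \underline z(m)=\mathbb E(\underline W\wedge m).
$$

Each $b^{(i)}$ is finite by (ii) and (6), so (iii) is automatic when there are finitely many cells. The choice $M=1$ is allowed. The envelope $\overline W$ may be unbounded, and none of these expectations needs to be known.

Fix $s$ in cell $i$. Draw $M$ and independent copies $\xi_0,\xi_1,\dots$ of $\xi$, and let
$$
N=\min\{k\ge1:MU_k\le W_s(\xi_k)\},\qquad \underline N=\min\{k\ge1:MU_k\le\underline W(\xi_k)\}.
$$
Both waiting times use the same draws, so $N\le\underline N$. Define
$$
A=\frac NM,\qquad X=\{W_s(\xi_0)-M\}_+\frac NM,\qquad Y=\{\overline W(\xi_0)-M\}_+\frac{\underline N}M. \tag{10}
$$
Then $0\le X\le Y$, and the law of $Y$ depends only on the cell.

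Next choose a cell $\iota$ at random, with fixed positive probabilities $(\alpha_j)$. Let $Y^{(\iota)}$ be an independent version of $Y$ for that cell, and put
$$
D=Y-X+\mathbf 1(\iota\ne i)\,Y^{(\iota)}/\alpha_\iota\ \ge0.
$$
Our estimator is
$$
R_s=A\cdot\widehat h(X)\cdot\mathsf e(D). \tag{11}
$$
The three factors are independent. The second uses (8) with fresh copies of $X$, and the third uses fresh copies of $D$.

**Theorem 1 (Exact sampling).** *Suppose Assumption 1 holds, and put $C=e^b$.*

*(i) For every $s$, the estimator $R_s$ is positive and $\mathbb ER_s=C/Z_s$.*

*(ii) For every $r>0$ there is a positive estimator $R_s^{(r)}$ with mean $(C/Z_s)^r$. It uses almost surely finitely many draws of $\xi$ and $M$. If there are finitely many cells, the expected number of draws is finite.*

*(iii) The chain (4) is reversible with respect to a distribution whose $(s,v)$-marginal is $\Pi$. With $q(s,\cdot)=\rho$, it converges to that distribution in total variation from every initial state.*

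*Proof of (i).* We have $A>0$, and the other two factors are at least one. Let $z_s(m)=\mathbb E(W_s\wedge m)$. Conditioning on $M$ and using (5) gives
$$
\mathbb EA=\mathbb E\frac1{z_s(M)},\qquad b_s:=\mathbb EX=\mathbb E\,\frac{Z_s-z_s(M)}{z_s(M)},\qquad \mathbb EY=b^{(i)}.
$$
Thus $\mathbb EA=(1+b_s)/Z_s$ and $\mathbb ED=b-b_s$. By Lemma 1 and (7),
$$
\mathbb ER_s=\frac{1+b_s}{Z_s}\cdot\frac{e^{b_s}}{1+b_s}\cdot e^{b-b_s}=\frac{e^b}{Z_s}.\qquad\square
$$

Parts (ii) and (iii) are proved in Appendix A. For bounded learning rates, the envelopes are always available.

**Corollary 1 (Bounded learning rates).** *Let $\ell_s=\sum_{m=1}^{d_s}s_m\ell^{(m)}$ with real-valued losses $\ell^{(m)}$. Let $\Omega_s$ be a compact box with $Z_s<\infty$ at its corners, and suppose $\pi$ can be simulated. Then Theorem 1 applies with a single cell.*

*Proof.* Take $\xi\sim\pi$, $W_s=e^{-\ell_s(\xi)}$ and $M=1$. Let $\underline W$ and $\overline W$ be the minimum and maximum of $W_s$ over the corners, which can be found one coordinate at a time. Then $\underline W>0$, and $\mathbb E\overline W$ is at most the sum of $Z_s$ over the corners. $\square$

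Corollary 1 covers both posteriors in (2) for such losses. It also covers normalised power priors, and exponential families with intractable normalising constants when the prior is supported on such a box.

### 2.4 Computational cost

Importance sampling from the prior is usually inefficient. We now obtain the weights by annealed importance sampling (Neal, 2001). The target is
$$
\Pi(ds)\propto\rho(ds)\prod_{j=1}^J\pi_s(L_j). \tag{12}
$$
This is the product posterior when $L_j\propto p(y_j\mid\cdot)$. The pooled posterior is the case of a single factor $L_1\propto p(\mathbf y\mid\cdot)$.

**Assumption 2 (Bounded Lipschitz loss).** We have $\Omega_s=[0,1]^{d_s}$ and, for a known integer $B\ge2$,
$$
0\le\ell_s\le B,\qquad|\ell_s-\ell_{s'}|\le B\|s-s'\|_\infty,\qquad e^{-B}\le L_j\le1.
$$
We can simulate $\pi$. For each $H$ of the form $\ell_s$ or $\ell_s-\log L_j$, and each $t\in[0,1]$, we can simulate a Markov kernel $P$ that preserves $\mu\propto e^{-tH}\pi$.

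**Assumption 3 (Inner mixing).** Each of these kernels satisfies $\|P^kg-\mu(g)\|_{L^2(\mu)}\le e^{-k/\tau}\|g\|_{L^2(\mu)}$ for all $k\ge1$ and $g\in L^2(\mu)$.

If the loss is a sum of $n$ uniformly bounded Lipschitz terms, its contribution to $B$ is of order $n$. We count each prior draw, kernel step and evaluation of $\ell_s$ or $L_j$ as one operation.

**Theorem 2 (Polynomial cost).** *Suppose Assumption 2 holds. For each value $\tau\ge1$ supplied by the user, there is an estimator (11) and a chain (4) for the target (12) to which Theorem 1 applies, whether or not Assumption 3 holds. If Assumption 3 does hold with this $\tau$, then the following also hold.*

*(i) $\mathbb ER_s^2\le K(\mathbb ER_s)^2$, and $R_s$ takes at most $K\tau(Bd_s\log B)^3$ operations on average.*

*(ii) One iteration of the chain takes at most $KJ^2\tau(Bd_s\log B)^3$ operations on average.*

*(iii) Suppose the ideal Metropolis–Hastings chain for (12), with proposal $q$, has spectral gap at least $\delta$ and acceptance probability at least $\delta$ from every state. Then the stationary chain (4) satisfies*
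$$
\operatorname{Var}\Big\{\frac1t\sum_{u=1}^tg(s_u)\Big\}\le\frac{160\operatorname{Var}_\Pi(g)}{\delta t}\qquad\text{for all }t\ge1,\ g\in L^2(\Pi).
$$

The proof is in Appendix B. It uses $B^{d_s}$ cells, but the algorithm never lists or stores them, since $D$ involves only one randomly chosen extra cell. As with ordinary Metropolis–Hastings, a poor choice of the tuning parameter $\tau$ affects efficiency and leaves the target unchanged.

Under Assumption 2 the weights are bounded, so perfect sampling is possible in principle. The next result shows that the unknown constant $C$ is still essential.

**Proposition 1 (The cost of $C=1$).** *Let $\pi$ be uniform on $[0,1]$ and $B\ge2$. Let $\ell:[0,1]\to[0,B]$ be available only by evaluation, and put $Z=\int e^{-\ell}d\pi$ and $Q=\lfloor e^B-1\rfloor$. Let $\mathcal N$ be the number of evaluations that a procedure makes when $\ell\equiv B$.*

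*(i) If the procedure returns $R\ge0$ with $\mathbb ER=1/Z$ for every $\ell$, then $\mathbb E\mathcal N\cdot\mathbb E(ZR)^2\ge Q/4$ when $\ell\equiv B$.*

*(ii) If it returns an exact draw from $e^{-\ell}\pi/Z$ for every $\ell$, then $\mathbb E\mathcal N\ge Q/2-1$.*

The proof is in Appendix C. For $\ell_\eta=\eta\ell$ with $\ell\equiv B$, a Metropolis kernel that proposes from the prior mixes in one step. Our estimator is therefore correct for every $\ell$ and has polynomial cost on the very instance where these procedures have exponential cost.

### 2.5 Unbounded learning rates

Lee et al. (2025) use both $\eta\in[0,1]$ and $\eta\in(0,\infty)$. We now show that this choice decides whether a general exact sampler exists. Let $\ell_\eta=\eta\ell$, let $L$ be a known bounded positive function, and put
$$
\Pi_\ell(d\eta,d\phi)\propto\rho(d\eta)\,L(\phi)\,\pi_\eta(d\phi).
$$
Call $\ell$ *admissible* if it is real-valued and $Z_\eta<\infty$ for every $\eta>0$.

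A *black-box MCMC algorithm* consists of a standard Borel state space, an initial state $x_0$, a map from states to outputs, and a randomised transition rule. These may depend on $\rho$, $\pi$ and $L$. They may depend on $\ell$ only through evaluations of $\ell$ and its derivatives, at almost surely finitely many adaptively chosen points in each transition. Write $P_\ell$ for the resulting kernel.

The algorithm is *exact for $\ell$* if there is a distribution $\mu_\ell$, under which the output has the target law, such that for every $u\ge0$,
$$
\|P_\ell^t(x,\cdot)-\mu_\ell\|_{TV}\to0\qquad\text{for }P_\ell^u(x_0,\cdot)\text{-almost every }x. \tag{13}
$$
This requirement is weaker than Harris ergodicity. It allows arbitrary auxiliary variables, non-reversible moves and infinite expected cost.

**Theorem 3 (Bounded support is necessary and sufficient).** *Let $\rho$ be a probability distribution on $[0,\infty)$.*

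*(i) If $\rho$ has bounded support, then for every $L$ and every $\pi$ that can be simulated, some black-box MCMC algorithm is exact for all admissible $\ell$.*

*(ii) If $\rho$ has unbounded support, take $\pi=N(0,1)$ and $L(\phi)=1/(1+e^{-\phi})$. Then no black-box MCMC algorithm is exact for all smooth admissible $\ell$, even if the target is only the $\eta$-marginal of $\Pi_\ell$. The same holds for the joint target $\rho(d\eta)\pi_\eta(d\phi)$.*

Part (i) follows from Corollary 1, and part (ii) is proved in Appendix D. The marginal in (ii) is both posteriors in (2) for one binary calibration point. The joint target is a cut distribution.

The counterexample has an unbounded likelihood, and it must. If $\ell$ is bounded below, even by an unknown constant, take the cells $[i-1,i)$ with the weights of Corollary 1 and $M=e^{i^2}$. Then $b^{(i)}=0$ for all large $i$, and Theorem 1 applies.

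## 3 Exact MCMC for multi-modular models

Consider a trusted module $p(\mathbf x_1\mid\varphi)$ and a suspect module $p(\mathbf x_2\mid\varphi,\theta)$. Both likelihoods are positive, and $\varphi$ and $\theta$ have independent priors that can be simulated. Put $Z_\varphi=\int p(\mathbf x_2\mid\varphi,\theta)\pi(d\theta)$.

The SMI posteriors with an auxiliary variable $\theta'$ (Carmona and Nicholls, 2020; Lee et al., 2025) are proportional to
$$
\pi(d\varphi)\,p(\mathbf x_1\mid\varphi)\,e^{-\eta\ell_\beta(\varphi,\theta')}\pi(d\theta')\,p(\mathbf x_2\mid\varphi,\theta)\pi(d\theta)\,Z_\varphi^{-1}. \tag{14}
$$
Here $\ell_\beta$ is a real-valued loss for $\mathbf x_2$, and $\eta=0$ gives the cut posterior. For $0<\gamma<1$, the $\gamma$-SMI posterior (Nicholls et al., 2022) is proportional to
$$
\pi(d\varphi)\,p(\mathbf x_1\mid\varphi)\,p(\mathbf x_2\mid\varphi,\theta)\pi(d\theta)\,Z_\varphi^{-(1-\gamma)}. \tag{15}
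$$
Lee et al. (2025) note that their nested scheme does not apply to (15).

**Corollary 2 (Cut and SMI posteriors).** *Suppose (14) and (15) are proper, and the prior for $\varphi$ is supported on a bounded subset of $\mathbb R^{d_\varphi}$. Suppose that, for a known $\epsilon>0$ and a known function $\lambda$,*
$$
\Big|\log\frac{p(\mathbf x_2\mid\varphi,\theta)}{p(\mathbf x_2\mid\varphi',\theta)}\Big|\le\lambda(\theta)\ \text{ if }\|\varphi-\varphi'\|\le\epsilon,\qquad\int e^{\lambda(\theta)}p(\mathbf x_2\mid\varphi,\theta)\pi(d\theta)<\infty
$$
*on that set. Then Theorem 1 gives exact samplers for (14) and (15).*

*Proof.* Both have the form (3) with $s=\varphi$, and with $r=1$ or $r=1-\gamma$. Partition the support into finitely many cells of diameter at most $\epsilon$, and pick $\varphi_i$ in cell $i$. Take $\xi=\theta\sim\pi$, $W_\varphi=p(\mathbf x_2\mid\varphi,\theta)$ and $M=1$, with envelopes $e^{\pm\lambda(\theta)}W_{\varphi_i}$. $\square$

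The $\varphi$-marginal of (15) is proportional to $\pi(d\varphi)p(\mathbf x_1\mid\varphi)Z_\varphi^\gamma$. Sampling it requires neither bounded support nor envelopes. Lemma 1 with (9) converts any positive unbiased estimator of $Z_\varphi$ into one of $Z_\varphi^\gamma$.

## 4 Discussion

Given local envelopes, an intractable integral in a denominator can be handled by the same pseudo-marginal chain as one in a numerator. For a black-box power posterior, bounded support of the learning-rate prior is exactly the condition under which a general exact sampler exists.

The efficiency result has narrower scope than the exactness result. It assumes a bounded Lipschitz loss, and its variance bound concerns the stationary chain. It also inherits any slow mixing of the ideal chain on $s$. We have not optimised the exponents or constants, and we make no claim of practical superiority over approximate methods. With poor weights, $R_s$ can have very large variance, so the chain can be slow even though its target is correct.

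One natural next step is a cost bound for unbounded convex losses. Another is to let the $J$ factors of the product posterior share simulations, which might reduce the quadratic dependence on $J$.

## Appendix A: Proof of Theorem 1(ii) and (iii)

**Number of draws.** By (6),
$$
\mathbb E\underline N=\mathbb E\{M/\underline z(M)\}\le\mathbb E(M\vee1)/\underline z(1)<\infty. \tag{A.1}
$$
So one copy of (10) has finite expected cost. One copy of $D$ has finite cost almost surely, and finite expected cost if there are finitely many cells.

The factor $\mathsf e(D)$ uses one copy of $D$ on average. Each waiting time in (8) has mean at most $1+m$, where $m\le X_0$. Hence $\widehat h(X)$ uses at most $5+2b_s$ copies of $X$ on average. The decision to draw a copy is always made before that copy is drawn, so expected costs multiply by Wald's identity. This proves the claims about cost for $R_s$.

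**General powers.** For $0<r<1$, apply Lemma 1 with (9) to independent copies of $R_s$. The result is positive and has mean $(C/Z_s)^r$. By (6), it uses at most $1+\mathbb E(R_s\vee1)/\mathbb E(R_s\wedge1)$ copies on average. For general $r$, multiply $\lfloor r\rfloor$ independent copies of $R_s$ by an independent estimator for the fractional part of $r$, if there is one.

**The chain.** Let $\mathcal Q_s$ be the law of $(v,w)$ simulated at $s$, and put
$$
\mu(ds,dv,dw)\propto w\,\rho(ds)\,\mathcal Q_s(dv,dw).
$$
Since $\mathbb E\{wg(v)\}=C^r\Lambda_s(g)Z_s^{-r}$, this measure is normalisable and its $(s,v)$-marginal is $\Pi$. Expression (4) is the Metropolis–Hastings acceptance probability for $\mu$ with proposal $q(s,ds')\mathcal Q_{s'}(dv',dw')$. This gives reversibility.

Now let $q(s,\cdot)=\rho$. The proposal law is equivalent to $\mu$, and every acceptance probability is positive. So every set of positive $\mu$-measure can be reached in one step from every state, and the chain is irreducible and aperiodic. Such a chain converges in total variation from $\mu$-almost every state (Tierney, 1994, Theorem 1). From any other state, the first acceptance occurs at an almost surely finite time, and the accepted state has a law absolutely continuous with respect to $\mu$. Convergence therefore holds from every state. $\square$

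## Appendix B: Proof of Theorem 2

Set
$$
G=B^{d_s},\qquad p=9+\lceil\log_2G\rceil,\qquad T=4p^2B^2,\qquad I=\lceil4\tau pB\rceil.
$$

### B.1 Annealed weights

Let $H$ be one of the functions in Assumption 2, so that $0\le H\le2B$. For $t=0,\dots,T$, let $\mu_t\propto e^{-tH/T}\pi$, and let $P_t$ be its kernel. Draw $\phi_0\sim\pi$ and $\phi_t\sim P_t^I(\phi_{t-1},\cdot)$ for $t=1,\dots,T$. Put
$$
W=\exp\Big\{-\frac1T\sum_{t=0}^{T-1}H(\phi_t)\Big\}.
$$
Invariance of the kernels and induction on the number of stages give Neal's identity
$$
\mathbb E\{Wg(\phi_T)\}=\int g\,e^{-H}d\pi. \tag{B.1}
$$
This does not use Assumption 3. One run takes at most $K\tau(pB)^3$ operations.

**Lemma B.1.** *Under Assumption 3, with $Z=\int e^{-H}d\pi$, we have $\mathbb E(W/Z)^a\le3$ for all $|a|\le p$.*

*Proof.* By Jensen's inequality it suffices to take $a=\pm p$. Let $V_t=-H/T-\log\mu_t(e^{-H/T})$ and $g_t=e^{aV_t}$. Since $Z=\prod_{t<T}\mu_t(e^{-H/T})$,
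$$
(W/Z)^a=\prod_{t<T}g_t(\phi_t),\qquad\prod_{t<T}\|g_t\|_\infty\le e^{2pB}.
$$
The range of $V_t$ has length at most $\Delta=2B/T$, and $\mu_t(e^{V_t})=1$. Hoeffding's lemma and Jensen's inequality give $-\Delta^2/8\le\mu_t(V_t)\le0$. A second use of Hoeffding's lemma gives
$$
\prod_{t<T}\mu_t(g_t)\le\exp\{T(p^2+p)\Delta^2/8\}\le e^{1/4}.
$$

Let $E_t$ be the mean of $\prod_{u<T}g_u(\phi_u)$ when $\phi_0,\dots,\phi_t$ are independent with laws $\mu_0,\dots,\mu_t$ and the later states follow the kernels. Then $E_0=\mathbb E(W/Z)^a$ and $E_{T-1}\le e^{1/4}$. For $1\le t<T$,
$$
E_{t-1}-E_t=\Big\{\prod_{u<t-1}\mu_u(g_u)\Big\}\int g_{t-1}\{P_t^Ik_t-\mu_t(k_t)\}\,d\mu_{t-1},
$$
where $k_t(\phi)$ is the conditional mean of $\prod_{t\le u<T}g_u(\phi_u)$ given $\phi_t=\phi$. In particular $\|k_t\|_\infty\le\prod_{t\le u<T}\|g_u\|_\infty$.

Since $d\mu_{t-1}/d\mu_t\le e^\Delta\le4$, Cauchy–Schwarz and Assumption 3 give
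$$
|E_{t-1}-E_t|\le2e^{2pB-I/\tau}\le2e^{-2pB}.
$$
As $pB\ge20$, we have $2Te^{-2pB}\le1$. Thus $E_0\le e^{1/4}+1\le3$. $\square$

### B.2 Parts (i) and (ii)

Divide $\Omega_s$ into $G$ cubes of side $1/B$, and take $\alpha_j=1/G$. In the cube with centre $s_i$, let $\xi$ be an annealing run for $H=\ell_{s_i}$. Set
$$
W_s=We^{\ell_{s_i}(\phi_T)-\ell_s(\phi_T)},\qquad\underline W=W/2,\qquad\overline W=2W,\qquad M=8W',
$$
where $W'$ is an independent copy of $W$. In the cube, $|\ell_s-\ell_{s_i}|\le1/2$. Together with (B.1) and $e^{-B}\le W\le1$, this verifies Assumption 1 without using Assumption 3.

Now suppose Assumption 3 holds. Rescaling all the weights in a cell leaves $X$, $Y$, the waiting times and relative moments unchanged, so we may calculate with $\mathbb EW=1$. By Jensen's inequality and Lemma B.1,
$$
\underline z(1)\ge1/\mathbb E\max(2/W,1)\ge1/7.
$$
By (6), $\underline z(M)^{-2}\le49(1+W'^{-2})$. Also
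$$
(\overline W-M)_+^2\le4W^2\,\mathbf 1(W>4W')\le4W^2\{W/(4W')\}^{p-2}.
$$
Using (5) and Lemma B.1, we obtain in every cell
$$
\mathbb EX^2\le\mathbb EY^2\le392\cdot4^{2-p}\,\mathbb E(W^p)\,\mathbb E(W'^{2-p}+W'^{-p})\le4^{9-p}\le G^{-2}. \tag{B.2}
$$

We bound the relative second moment of each factor in (11).

* For $A$, we have $\mathbb EA\ge1/Z_s\ge1/2$ and $\mathbb EA^2\le2\,\mathbb E\,\underline z(M)^{-2}\le392$.
* For $\widehat h$, equations (5), (7) and (B.2) show that (8) satisfies $\mathbb EF(m)^2\le4e^3$ for all $m$. Hence $\|\widehat h(X)\|_2\le1+2e^{3/2}\le10$, and its mean is at least one.
* For $\mathsf e(D)$, (B.2) gives $\|D\|_2\le G^{-1}+1\le2$. By (7), its relative second moment is at most $e^4$.

The factors are independent, so $\mathbb ER_s^2\le K_0(\mathbb ER_s)^2$ for an explicit absolute constant $K_0$.

By (A.1), $\mathbb E\underline N\le63$ in every cell, and (B.2) gives $b_s\le1$. The count in Appendix A shows that $R_s$ uses at most $K$ annealing runs on average. Since $p\le Kd_s\log B$, this proves (i).

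For each $j$, multiply $R_s$ by an independent annealed weight for $H=\ell_s-\log L_j$. By (B.1) the product has mean $C\pi_s(L_j)$. Average $\lceil3K_0J\rceil$ independent copies of it, and multiply the $J$ independent averages. The result is positive with mean $C^J\prod_j\pi_s(L_j)$. We use it as the weight in (4), and the argument of Appendix A gives exactness whether or not Assumption 3 holds.

Under Assumption 3, this weight uses at most $KJ^2$ annealing runs on average, which proves (ii). Each copy has relative second moment at most $3K_0$, so the weight has relative second moment at most $(1+1/J)^J\le3$.

### B.3 Part (iii)

Sherlock (2024) gives related variance bounds under second-moment conditions. We give a direct argument.

Divide the weight at $s$ by its mean and again call it $w$, so that $\mathbb E_sw=1$ and $\mathbb E_sw^2\le3$. Here $\mathbb E_s$ refers to a freshly simulated weight. By Cauchy–Schwarz,
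$$
c_s:=\mathbb E_s(w\wedge1)\ge\mathbb E_s\frac w{1+w}\ge\frac1{\mathbb E_s\{w(1+w)\}}\ge\frac14.
$$
Let $F(s,w)$ be square integrable under the stationary law. Let $\bar F(s)$ and $S(s)$ be its mean and variance under the law of $w$ tilted by $(w\wedge1)/c_s$.

Let $\varrho(s,s')$ be the ideal acceptance ratio. The measure $\omega(ds,ds')=\Pi(ds)q(s,ds')(1\wedge\varrho)$ is symmetric. Since $w\wedge\varrho w'\ge(1\wedge\varrho)(w\wedge1)(w'\wedge1)$, the Dirichlet form of our chain satisfies
$$
\mathcal E(F)\ge\frac1{32}\int\big[\{\bar F(s)-\bar F(s')\}^2+S(s)+S(s')\big]\,d\omega\ge\frac\delta{16}\{\operatorname{Var}_\Pi\bar F+\Pi(S)\}.
$$
Also $\mathbb E_s\{w^2/(w\wedge1)\}\le4$, so $|\mathbb E_s\{w(F-\bar F)\}|\le2S(s)^{1/2}$ by Cauchy–Schwarz. For $g$ with $\Pi(g)=0$, the stationary inner product therefore satisfies
$$
\langle g,F\rangle^2\le\Pi(g^2)\big\{(\operatorname{Var}_\Pi\bar F)^{1/2}+2\Pi(S)^{1/2}\big\}^2\le\frac{80\,\Pi(g^2)}\delta\,\mathcal E(F).
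$$

Let $\sigma_g$ be the spectral measure of $g$. By the spectral theorem,
$$
\int\frac{\sigma_g(d\lambda)}{1-\lambda}=\sup_F\{2\langle g,F\rangle-\mathcal E(F)\}\le\frac{80\,\Pi(g^2)}\delta.
$$
The variance of an average of $t$ terms is
$$
\frac1t\int\Big\{1+2\sum_{k=1}^{t-1}\Big(1-\frac kt\Big)\lambda^k\Big\}\sigma_g(d\lambda).
$$
The integrand is at most $2/(1-\lambda)$ on $[-1,1)$, which proves (iii). $\square$

## Appendix C: Proof of Proposition 1

Divide $[0,1]$ into $Q$ equal intervals. Let $\ell^{(k)}$ be zero on the $k$th interval and $B$ elsewhere. Its normalising constant is
$$
e^{-B}+(1-e^{-B})/Q\ge2e^{-B}.
$$
With common random numbers, the runs for $\ell^{(k)}$ and for $\ell\equiv B$ agree until the $k$th interval is queried. Call the event of such a query $E_k$. Probabilities below refer to $\ell\equiv B$, for which $Z=e^{-B}$.

For (i), nonnegativity and unbiasedness under $\ell^{(k)}$ give $\mathbb E(ZR\,\mathbf 1_{E_k^c})\le1/2$. Hence $\mathbb E(ZR\,\mathbf 1_{E_k})\ge1/2$, and Cauchy–Schwarz gives $\Pr(E_k)\,\mathbb E(ZR)^2\ge1/4$. Summing over $k$ proves (i), since $\sum_k\mathbf 1_{E_k}\le\mathcal N$.

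For (ii), count the output as one further query. Under $\ell^{(k)}$ it lies in the $k$th interval with probability at least $1/2$. The event $E_k$ has the same probability under both losses, so $\Pr(E_k)\ge1/2$. Summing over $k$ proves (ii). $\square$

## Appendix D: Proof of Theorem 3(ii)

Suppose an algorithm is exact for all smooth admissible losses. We construct a loss with a sequence of narrow wells, each of which the algorithm is unlikely to find before it has converged for the preceding ones. We use the convention $\|\mu-\nu\|_{TV}=\sup_E|\mu(E)-\nu(E)|$.

Since $\rho$ has unbounded support, we can choose $\eta_1\ge2$ and $\eta_{k+1}\ge\eta_k+2$ such that $r_k:=\rho[\eta_k,\eta_k+1]>0$. Put $\epsilon_k=4^{-k}$. Let $A_k=(k,k+1)$ for odd $k$ and $A_k=(-k-1,-k)$ for even $k$.

**Step 1: the wells.** Start with $\ell^0=0$. Suppose $\ell^{k-1}\le0$ is smooth, bounded and supported in $A_1\cup\dots\cup A_{k-1}$. Write $P_{k-1}$ and $\mu_{k-1}$ for its kernel and limit. By (13) and dominated convergence, there is an integer $t_k$, larger than all those chosen earlier, such that
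$$
\int\|P_{k-1}^{t_k}(x,\cdot)-\mu_{k-1}\|_{TV}\,P_{k-1}^u(x_0,dx)\le\epsilon_kr_k\qquad(0\le u\le k). \tag{D.1}
$$

Divide $A_k$ into $Q$ equal open subintervals. The chain for $\ell^{k-1}$ makes an almost surely finite number $\mathcal N$ of queries in its first $k+t_k$ steps. The average over the subintervals of the probability of being queried is at most $\mathbb E(1\wedge\mathcal N/Q)$, which tends to zero as $Q\to\infty$. So for all large $Q$, some subinterval is queried in those steps with probability at most
$$
\delta_k:=\epsilon_k\min_{j\le k}r_j.
$$

Let $c=\log Q/(\eta_k-\tfrac12)$. Take a smooth $\psi_k$ with $0\le\psi_k\le c$, compactly supported in that subinterval and equal to $c$ on its middle third. Put $\ell^k=\ell^{k-1}-\psi_k$, and write $\pi^k_\eta$ for its power posterior. We claim that for large $Q$,
$$
\int(e^{(\eta_k-1)\psi_k}-1)\,d\pi\le\epsilon_k,\qquad\pi_\eta^k(A_k)\ge1-\epsilon_k\quad\text{for all }\eta\ge\eta_k. \tag{D.2}
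$$
The integral is at most $Q^{-1}e^{(\eta_k-1)c}$, which tends to zero. For the second claim, let $c'>0$ be one third of the infimum of the prior density on $A_k$. Once $c\ge\|\ell^{k-1}\|_\infty$, the posterior odds of $A_k$ at any $\eta\ge\eta_k$ are at least
$$
c'Q^{-1}\exp\{\eta_k(c-\|\ell^{k-1}\|_\infty)\},
$$
which tends to infinity. Fix a sufficiently large $Q$. This completes the induction.

Let $\ell=-\sum_k\psi_k$. It is smooth because the sum is locally finite, and it is admissible by the first part of (D.2).

**Step 2: the target probabilities.** For the marginal target, let $E_k=\{\eta_k\le\eta\le\eta_k+1\}$. For the joint target, let $E_k$ also require $\phi>0$. Write $\Pi_{k-1}$ and $\Pi_\infty$ for the targets under $\ell^{k-1}$ and $\ell$. From now on, $k$ is even.

Under $\ell^{k-1}$, every $\eta\ge\eta_k$ gives probability at least $3/4$ to $A_{k-1}\subset(0,\infty)$. The logistic function $L$ is at least $1/2$ there and at most one everywhere. Thus for both targets
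$$
\Pi_{k-1}(E_k)\ge r_k/4. \tag{D.3}
$$

For $\eta\in[\eta_k,\eta_k+1]$, the wells after the $k$th add at most $\sum_{j>k}\epsilon_j\le\epsilon_k$ to a normalising constant that is already at least one. So under $\ell$ we have $\pi_\eta(A_k)\ge1-2\epsilon_k$. On $A_k$, both $\phi<0$ and $L\le e^{-k}$. The normalising constant of $\Pi_\infty$ is a fixed positive number. Hence for both targets
$$
\Pi_\infty(E_k)/r_k\to0\qquad\text{as }k\to\infty\text{ through even integers}. \tag{D.4}
$$

**Step 3: coupling.** Run the chains for all these losses from $x_0$ with common random numbers. Let $(X_t)$ be the chain for $\ell$ and $(X'_t)$ the chain for $\ell^{k-1}$. They agree for $k+t_k$ steps unless $X'$ queries the support of some $\psi_j$ with $j\ge k$ during those steps.

If $j$ is the smallest such index, the chain for $\ell^{j-1}$ agrees with $X'$ throughout those steps. It therefore queries the support of $\psi_j$ within $j+t_j$ steps, which has probability at most $\delta_j$. So $X$ and $X'$ agree up to time $k+t_k$, except with probability at most
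$$
\sum_{j\ge k}\delta_j\le2\epsilon_kr_k. \tag{D.5}
$$

**Step 4: the contradiction.** The limit $\mu_\ell$ is invariant for $P_\ell$. By (13), we can fix $u$ with $\|P_\ell^u(x_0,\cdot)-\mu_\ell\|_{TV}\le1/2$. The common part of these two measures is $f(x)P_\ell^u(x_0,dx)$, where $0\le f\le1$ and $\mathbb Ef(X_u)\ge1/2$.

Identify $E_k$ with the set of states whose output lies in it. For even $k\ge u$,
$$
\begin{aligned}
\Pi_\infty(E_k)=\mu_\ell P_\ell^{t_k}(E_k)
&\ge\mathbb E\{f(X_u)\mathbf 1(X_{u+t_k}\in E_k)\}\\
&\ge\mathbb E\{f(X'_u)\mathbf 1(X'_{u+t_k}\in E_k)\}-2\epsilon_kr_k\\
&\ge\mathbb Ef(X'_u)\,\Pi_{k-1}(E_k)-3\epsilon_kr_k\\
&\ge(\tfrac12-2\epsilon_k)\,r_k/4-3\epsilon_kr_k.
\end{aligned}
$$
The second inequality uses (D.5), the third uses (D.1), and the last uses (D.3) and (D.5). Thus $\liminf\Pi_\infty(E_k)/r_k\ge1/8$ along even $k$, contradicting (D.4). $\square$
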